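\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\EE{\mathcal{E}}
\def\Cu{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\LL{\mathcal{L}}
\def\MM{\mathcal{M}}
\def\TT{\mathcal{T}}
\def\VV{\mathcal{V}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{rem}[Th]{Remark}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

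\begin{document}

\title{Horn's problem for normal matrices:\\ generic finiteness and the number of possible spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a normal $n\times n$ matrix $A$, we study the normal matrices $E$ with prescribed eigenvalues for which $A+E$ is again normal. For Hermitian matrices, the possible spectra of $A+E$ fill Horn's polytope. We show that for normal matrices they are generically finite in number: for every spectrum of $E$, and every spectrum of $A$ outside a proper real algebraic set, there are at most $\exp(Cn^{3/2}\log n)$ of them when $n\geq2$. Under the same assumption, the admissible $E$ form finitely many tori, and the spectrum of $A+E$ is constant on each. The exponent $3/2$ is optimal: for $n=\binom q2$ with $q\geq3$, an open set of data admits at least $2^{\binom q3}$ spectra. For large $n$ this far exceeds the $n!$ that commuting perturbations produce. We also give a bound on the dimension of the tori that is sharp for these $n$. Explicit examples close the paper.
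\end{abstract}

{\bf Keywords:} normal matrix, normality preserving perturbation, Horn's problem, commuting Hermitian pencils, spectral curve, spectral factorization.

\section{Introduction}
Two normal matrices $A$ and $E$ have a normal sum if they commute, and also if both are Hermitian. Once the eigenvalues of $A$ and $E$ are prescribed, these two cases behave very differently. In the first, $A+E$ has at most $n!$ possible spectra. In the second, the possible spectra fill a polytope, whose description was conjectured by Horn and established by Klyachko and by Knutson and Tao; see \cite{Ful}. For general normal summands, Wielandt \cite{Wie} located the individual eigenvalues of a sum that need not be normal. If the sum is normal, Bhatia showed that the eigenvalues move by at most $\|E\|$; see \cite[Section VI.5]{Bha}. Reis da Silva and Brandts \cite{ReBr} asked for all {\em normality preserving normal perturbations} $E$ of a normal matrix $A$, and for their effect on the eigenvalues. They answered both questions for essentially Hermitian $E$, which covers rank one and size two. The eigenvalues then move along parallel lines.

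In this paper we allow $E$ to have any size and rank, and we prescribe the eigenvalues $\alpha\in\CC^n$ of $A$ and $\eps\in\CC^n$ of $E$. It turns out that the Hermitian picture is exceptional. The triples of spectra of normal matrices $A$, $E$ and $A+E$ form a set of real dimension exactly $4n$, although the trace identity alone would allow $6n-2$. For every $\eps$, and every $\alpha$ outside a proper real algebraic set that depends on $\eps$, only {\em finitely many} spectra of $A+E$ occur. For such data we also describe the perturbations themselves. With $A$ fixed, they form a finite disjoint union of tori of dimension at most
\[ \beta(n)=\tfrac{2\sqrt2}{3}\,n^{3/2}+O(n), \]
and on each torus the spectrum of $A+tE$ depends on $t$ only (Theorem \ref{main}).

The finite set of spectra can be very large. Let $N(n)$ be the largest number such that at least $N(n)$ spectra occur for all $(\alpha,\eps)$ in some nonempty open set. We prove that
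\be\label{Nn} 2^{\frac{\sqrt2}{3}n^{3/2}-O(n)}\;\leq\; N(n)\;\leq\;\exp\big(Cn^{3/2}\log n\big)\qquad(n\geq2), \ee
with an absolute constant $C$. We also show that the dimension $\beta(n)$ is attained when $n=\binom q2$ with $q\geq3$ (Theorem \ref{many}). We do not know whether the logarithm in (\ref{Nn}) can be removed. For exceptional spectra, we characterize only the possible motions of the eigenvalues (Theorem \ref{traj}), and not the set of perturbations.

The underlying equation says that two Hermitian pencils commute, and it has been met in other settings. Owusu and Yuzbashyan \cite{OwYu} study commuting linear pencils as finite models of quantum integrability, and parametrize several classes of them. The joint eigenvalues of two such pencils sweep out a curve of degree $n$ in three-dimensional space. Shamovich and Vinnikov \cite{ShVi} proved that all hyperbolic curves have definite determinantal representations; see also \cite{KuSh}. Our Theorem \ref{traj} is in essence a reformulation of their result. We include a direct proof, by the factorization method used for plane curves in \cite{GKVW,Han}, because the upper bound in (\ref{Nn}) rests on it. For one fixed smooth plane curve, the parametrization of definite representations by a real torus is due to Vinnikov \cite{Vin}, and Section \ref{s:tori} adapts that idea.

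Prescribing $\alpha$ and $\eps$ forces the space curve through $2n$ points, lying in two planes. Interpolation problems of this kind are classical, and genera of order $n^{3/2}$ are known to occur in them \cite{ElHi,Per,Lar}. Symplectic structures on spaces of such curves, and their description by commuting matrix polynomials, appear in \cite{Bie,BiPe}. Our finiteness proof is a matrix form of Tyurin's principle that restriction to an anticanonical surface has isotropic image; see \cite{Bea}. To our knowledge, the finiteness theorem for normal matrices, the description of {\em all} solutions for generic data, and both bounds in (\ref{Nn}) are new.

\subsection{Outline}
Section \ref{s:pre} rewrites the problem in terms of commuting pencils and collects the tools that we quote. In Section \ref{s:eig} we characterize the motions of the eigenvalues, prove finiteness, and derive the upper bound in (\ref{Nn}). Section \ref{s:per} shows that for generic data the perturbations form tori. In Section \ref{s:many} we construct spectra with many perturbations, which gives the lower bound. Section \ref{s:ill} contains illustrations.

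\subsection{Notation}
The following symbols are used throughout.
\begin{itemize}
\item $D_\alpha=\diag(\alpha_1,\dots,\alpha_n)$ for $\alpha\in\CC^n$, and $[A,B]=AB-BA$.
\item $\sigma(A)$ is the unordered list of eigenvalues of $A$, with multiplicities.
\item $\EE(\alpha,\eps)$ is the set of normal $E$ with eigenvalues $\eps$ for which $D_\alpha+E$ is normal.
\item $\Sigma(\alpha,\eps)=\{\sigma(D_\alpha+E)\mid E\in\EE(\alpha,\eps)\}$.
\item $\HH$ is the open upper half plane, $\widehat\RR=\RR\cup\{\infty\}$, and $\ol\HH=\HH\cup\widehat\RR$.
\item $p_1,\dots,p_n$ are the first $n$ monomials of the sequence $1,x,y,x^2,xy,y^2,\dots$
\item $\beta(n)=\deg p_1+\dots+\deg p_n$, so that $\beta\big(\binom q2\big)=2\binom q3$.
\end{itemize}
We identify $\lambda=x+iy\in\CC$ with $(x,y)\in\RR^2$. Dimensions of semialgebraic sets are real dimensions.

\section{Preliminaries}\label{s:pre}

\subsection{Normal pencils and their trajectories}
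Write $A=X_0+iY_0$ and $E=X_1+iY_1$ with Hermitian $X_0,Y_0,X_1,Y_1$, and put
\be X(t)=X_0+tX_1,\qquad Y(t)=Y_0+tY_1,\qquad t\in\CC. \ee
The commutator $[X(t),Y(t)]$ is quadratic in $t$. Hence $A$, $E$ and $A+E$ are all normal if and only if it vanishes identically. In that case we call $A+tE$ a {\em normal pencil}. As noted in \cite{ReBr}, it is then normal for every real $t$.

For each $t\in\CC$, the matrices $X(t)$ and $Y(t)$ of a normal pencil can be triangularized simultaneously. The pairs $(x_j(t),y_j(t))$ of diagonal entries are the {\em joint eigenvalues}, and
\be\label{trace} \tr\,X(t)^aY(t)^b=\sum_{j=1}^n x_j(t)^ay_j(t)^b. \ee
The numbers $x_j(t)+iy_j(t)$ are the eigenvalues of $A+tE$. For real $t$, both $x_j(t)$ and $y_j(t)$ are real.

We call $\chi(t,z)=\det(zI-A-tE)$ the {\em trajectory} of the pencil. It determines the joint eigenvalues for real $t$. It therefore determines the polynomials (\ref{trace}), and with them the joint eigenvalues for all complex $t$.

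\subsection{An invariant of commuting matrices}
The next identity is standard in the symplectic geometry of commuting pairs.

\begin{Le}\label{inv} Let $X$, $Y$ and $S$ be differentiable matrix functions of some parameters, with $[X,Y]=0$ and $S$ invertible. Then the one-form $\tr(Y\,dX)$ does not change if $X,Y$ are replaced by $SXS^{-1},SYS^{-1}$. In particular, if the latter are upper triangular with diagonal entries $x_j$ and $y_j$, then
\be\label{form} \tr(dY\wedge dX)=\sum_{j=1}^n dy_j\wedge dx_j. \ee
\end{Le}
\pf With $W=S^{-1}dS$, the one-form changes by $\tr(Y[W,X])=\tr(W[X,Y])=0$. For triangular matrices it equals $\sum y_j\,dx_j$. Now take the exterior derivative. \eop

\subsection{Semialgebraic sets and spectral factorization}
We use the following facts from real algebraic geometry \cite{BCR}. A Nash manifold is a semialgebraic real analytic manifold.
\begin{itemize}
\item[(A1)] A semialgebraic set is a finite union of Nash manifolds, and its projections are semialgebraic. The points over which the fibre has a given dimension $e$ form a semialgebraic set. If this set has dimension $d$, its preimage has dimension $d+e$. A semialgebraic subset of $\RR^m$ of dimension less than $m$ lies in a proper algebraic subset.
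\item[(A2)] If a semialgebraic set projects onto a Nash manifold $M$, the projection has real analytic local sections around a dense set of points of $M$. This follows from (A1) and Sard's theorem.
\item[(A3)] A subset of $\RR^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components \cite{Mil}.
\end{itemize}
We also need two forms of matrix spectral factorization \cite{RoRo,ClGo}.
\begin{itemize}
\item[(F1)] Let $H$ be a matrix polynomial that is positive semidefinite on $\RR$, with $\det H\not\equiv0$. Then $H=G^*G$ on $\RR$ for a square matrix polynomial $G$ that is invertible on $\HH$.
\item[(F2)] Let $H$ be positive definite and real analytic on $\widehat\RR$. Then $H=G^*G$ on $\widehat\RR$ for a matrix function $G$ that is holomorphic and invertible near $\ol\HH$. It is unique up to a constant unitary left factor.
\end{itemize}

\section{The eigenvalues of the perturbed matrix}\label{s:eig}
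Since the problem of \cite{ReBr} is invariant under unitary similarity, it can be put as follows.

\bigskip\noindent
{\bf Normality preserving normal perturbation with prescribed spectrum. }{\em Given $\alpha,\eps\in\CC^n$, describe the set $\EE(\alpha,\eps)$ of perturbations and the set $\Sigma(\alpha,\eps)$ of perturbed spectra.}

\bigskip
This section deals with $\Sigma(\alpha,\eps)$. We return to $\EE(\alpha,\eps)$ in Section \ref{s:per}.

\subsection{The possible trajectories}
By (\ref{trace}), the power sums of the moving eigenvalues are polynomials in $t$. This is the only restriction on their motion.

\begin{Th}\label{traj} For each real $t$ outside a finite set, let $\Lambda(t)$ be an unordered list of $n$ complex numbers with real parts $x_j(t)$ and imaginary parts $y_j(t)$. There is a normal pencil with $\sigma(A+tE)=\Lambda(t)$ for all these $t$ if and only if
\be\label{ps} P_{ab}(t)=\sum_{j=1}^n x_j(t)^ay_j(t)^b \quad\mbox{is a polynomial of degree at most $a+b$} \ee
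whenever $a+b\leq n$.
\end{Th}
\pf Necessity is (\ref{trace}). Conversely, assume (\ref{ps}) for $a+b\leq n$. By Newton's identities, the coefficient of $z^{n-k}$ in $\prod_j(z-c_1x_j-c_2y_j)$ is a polynomial in $t,c_1,c_2$ of degree at most $k$ in $t$. Using the identities once more and comparing coefficients in $c_1,c_2$, we obtain (\ref{ps}) for all $a,b$. It suffices to realize $\Lambda(t)$ for all but finitely many $t$, because the two characteristic polynomials then agree identically.

Let $\mathcal{A}$ be the ring of restrictions of real polynomials $f(t,x,y)$ to the set of all points $(t,x_j(t),y_j(t))$. For $f\in\mathcal{A}$, the sum $T(f)=\sum_jf(t,x_j(t),y_j(t))$ lies in $\RR[t]$, and $T(f^2)=0$ only if $f=0$. Thus $\mathcal{A}$ is a torsion-free $\RR[t]$-module. It is finitely generated, because $x$ and $y$ are roots of monic polynomials over $\RR[t]$. It therefore has a basis $f_1,\dots,f_r$, with $r\geq1$.

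The matrix polynomial $H=[T(f_kf_l)]$ is positive semidefinite on $\RR$. Its determinant is not identically zero, since a polynomial null vector would give an $f\neq0$ with $T(f^2)=0$. Let $L_x$ and $L_y$ be the matrices of multiplication by $x$ and $y$ in this basis. They are commuting matrix polynomials, and $HL_x$ and $HL_y$ are real symmetric.

Fix a real $t$ at which $\Lambda$ is defined and $\det H(t)\neq0$. Evaluation of the $f_k$ maps $\RR^r$ to the space of real functions on the {\em distinct} points of $\Lambda(t)$. This map is injective because $H(t)$ is definite, and surjective by polynomial interpolation. Hence the joint eigenvalues of $L_x(t),L_y(t)$ are exactly these points, each taken once.

Factor $H=G^*G$ as in (F1), and set
\[ X=GL_xG^{-1},\qquad Y=GL_yG^{-1}. \]
These rational matrices commute and have no poles in $\HH$. For all but finitely many real $t$, the matrix $X=(G^*)^{-1}(HL_x)G^{-1}$ is Hermitian. So $X$ has no poles in the lower half plane either. For such $t$ we also have $\|X(t)\|^2\leq P_{20}(t)=O(1+t^2)$. Thus $X$ has no real poles and is a polynomial of degree at most one. The same holds for $Y$, and $X+iY$ is a normal pencil of size $r$.

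Finally, remove one copy of each distinct point from $\Lambda(t)$. The remaining lists satisfy (\ref{ps}) as well. Induction on $n$ and a direct sum finish the proof. \eop

\begin{Co} For arbitrary $\alpha$ and $\eps$, a list $\gamma$ belongs to $\Sigma(\alpha,\eps)$ if and only if there are lists $\Lambda(t)$, $t\in\RR$, that satisfy (\ref{ps}) for $a+b\leq n$, with $\Lambda(0)=\alpha$, $\Lambda(1)=\gamma$, and $\Lambda(t)/t\to\eps$ as $t\to\infty$.
\end{Co}

\subsection{Finitely many spectra}
The source of finiteness is that adding a fixed matrix preserves the two-form in (\ref{form}). For this, the perturbation need not even be normal. On $\CC^n$ we write $\omega(\alpha)=\sum_j d\im\alpha_j\wedge d\re\alpha_j$.

\begin{Th}\label{iso} Let $E$ be any $n\times n$ matrix. Let $\LL_E$ be the set of $(\alpha,\gamma)\in\CC^n\times\CC^n$ for which there is a normal $A$ with eigenvalues $\alpha$ such that $A+E$ is normal with eigenvalues $\gamma$. Then $\omega(\alpha)=\omega(\gamma)$ on every Nash manifold in $\LL_E$, and $\dim\LL_E\leq2n$. For $\alpha$ outside a proper real algebraic set, only finitely many $\gamma$ satisfy $(\alpha,\gamma)\in\LL_E$.
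\end{Th}
\pf The set $\LL_E$ is the projection of the real algebraic set of $(\alpha,\gamma,U,W)$ with $U,W$ unitary and
\[ UD_\alpha U^*+E=WD_\gamma W^*. \]
Let $M\subset\LL_E$ be a Nash manifold. By (A2), around a dense set of points of $M$ we can choose $U$ and $W$ analytically. The normal matrices $UD_\alpha U^*$ and $WD_\gamma W^*$ differ by a constant, so the left-hand side of (\ref{form}) is the same for both. Hence $\omega(\alpha)=\omega(\gamma)$ around these points, and by continuity on all of $M$.

The form $\omega(\alpha)-\omega(\gamma)$ is nondegenerate on $\RR^{4n}$. A subspace on which it vanishes has dimension at most $2n$, so $\dim\LL_E\leq2n$. An infinite semialgebraic set has positive dimension. By (A1), the $\alpha$ with an infinite fibre therefore form a set of dimension less than $2n$. \eop

\begin{Co}\label{fin} The triples $(\alpha,\eps,\gamma)$ of eigenvalues of normal matrices $A$, $E$, $A+E$ form a semialgebraic set of dimension $4n$. For each $\eps$, and each $\alpha$ outside a proper real algebraic set depending on $\eps$, the pencils $D_\alpha+tE$ with $E\in\EE(\alpha,\eps)$ have only finitely many trajectories.
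\end{Co}
\pf The fibre over $\eps$ is $\LL_{D_\eps}$, so the dimension is at most $4n$. Diagonal matrices attain this value. Given $\alpha$, a trajectory is determined by the spectra at $t=1,\dots,n$. Apply Theorem \ref{iso} to $D_\eps,2D_\eps,\dots,nD_\eps$. \eop

\subsection{The number of trajectories}
Applying (A3) to the equations for the entries of $E$ bounds the number of trajectories by $\exp(O(n^2))$. To do better, we encode a trajectory by only $O(n^{3/2})$ numbers. For $\lambda\in\CC^n$, let
\be V(\lambda)=[\,p_k(\re\lambda_j,\im\lambda_j)\,]_{j,k=1}^n. \ee
The monomials are linearly independent, so $\det V$ is a nonzero real polynomial.

\begin{Th}\label{count} There is an absolute constant $C$ with the following property. Let $n\geq2$ and $\det V(\alpha)\neq0$. If the members of $\EE(\alpha,\eps)$ give finitely many trajectories, then they give at most $\exp(Cn^{3/2}\log n)$.
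\end{Th}
\pf Let $s=\deg p_n<\sqrt{2n}$. Consider families $\mu$ of real polynomials $\mu_{ab}(t)$ of degree at most $a+b$, indexed by $a+b\leq2s+1$. They form a space $\RR^m$ with $m\leq(2s+2)^3=O(n^{3/2})$. Put $\mu(x^ay^b)=\mu_{ab}$ and
\[ H=[\mu(p_kp_l)],\quad \Delta=\det H,\quad L_x=H^{-1}[\mu(xp_kp_l)],\quad L_y=H^{-1}[\mu(yp_kp_l)]. \]
The degree of $\Delta$ in $t$ is at most $2\beta(n)$. Let $\MM\subset\RR^m$ be defined by the following conditions.
\begin{itemize}
\item[(i)] $\Delta(0)\neq0$ and $L_xL_y=L_yL_x$.
\item[(ii)] For $a+b\leq n$, the rational function $\tr L_x^aL_y^b$ has the value $\sum_j(\re\alpha_j)^a(\im\alpha_j)^b$ at $t=0$. Its derivative of order $a+b$ is the constant $(a+b)!\sum_j(\re\eps_j)^a(\im\eps_j)^b$.
\item[(iii)] $H(t)$ is positive semidefinite for all real $t$.
\end{itemize}
For $\mu\in\MM$, let $\chi_\mu=\det(zI-L_x-iL_y)$. We claim that the $\chi_\mu$ are exactly the trajectories to be counted.

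Given $E\in\EE(\alpha,\eps)$, take for $\mu_{ab}$ the traces (\ref{trace}). With $V$ evaluated at the eigenvalues of $D_\alpha+tE$, we find for real $t$ with $\Delta(t)\neq0$ that
\be\label{HV} H=V^TV,\qquad L_x=V^{-1}\diag(x_j)V,\qquad L_y=V^{-1}\diag(y_j)V. \ee
So $\mu\in\MM$, and $\chi_\mu$ is the trajectory of $E$.

Conversely, let $\mu\in\MM$. For real $t$ with $\Delta(t)\neq0$, the commuting matrices $L_x(t),L_y(t)$ are self-adjoint for the inner product defined by $H(t)$. Their joint eigenvalues are therefore real, and by (ii) they satisfy (\ref{ps}). Theorem \ref{traj} gives a normal pencil with trajectory $\chi_\mu$. By (ii), its two coefficients have eigenvalues $\alpha$ and $\eps$. This proves the claim.

Since $\Delta(0)\neq0$, the Taylor coefficients of $\chi_\mu$ at $t=0$ are continuous on $\MM$. They take finitely many values, so $\chi_\mu$ is constant on each connected subset of $\MM$. It remains to cover $\MM$ by few connected subsets.

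For $0\leq e\leq d\leq2\beta(n)$, let $\MM_{d,e}$ consist of the $\mu$ that satisfy (i) and (ii), and for which $\Delta$ has degree $d$ and exactly $e$ distinct complex zeros. After clearing denominators, the equations in (i) and (ii) have degree $O(n^2)$ in $\mu$. The number of distinct zeros is detected by the first nonvanishing principal subresultant of $\Delta$ and $\Delta'$. These are determinants of size at most $2d$ in the coefficients of $\Delta$. Thus $\MM_{d,e}$ is defined by equations and a single inequation, all of degree $O(n^3)$. Introduce one more variable to turn the inequation into an equation. By (A3), the set $\MM_{d,e}$ has at most $(O(n^3))^{m+1}$ components.

On $\MM_{d,e}$, the distinct zeros of $\Delta$ vary continuously and never meet. Real zeros thus stay real, and nonreal zeros stay nonreal. The inertia of $H(t)$ on each interval of $\RR$ cut out by the real zeros is locally constant in $\mu$. So (iii) holds either everywhere or nowhere on each component. Hence $\MM$ is a union of at most
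\[ (2\beta(n)+1)^2\,(O(n^3))^{m+1}=\exp(O(n^{3/2}\log n)) \]
connected sets. \eop

\section{The perturbations with a given trajectory}\label{s:per}
To describe $\EE(\alpha,\eps)$, we study the joint eigenvalues for complex $t$. We first show that, for generic $\alpha$, they meet only in the simplest possible way.

\subsection{Collisions of joint eigenvalues}
For $c=(c_1,c_2)\in\CC^2$, let $\delta_c(t)$ be the discriminant of the characteristic polynomial of $c_1X(t)+c_2Y(t)$.

\begin{Def}{\rm A number $t_0\in\CC$ is a {\em collision} of a normal pencil if two joint eigenvalues coincide at $t_0$, that is, if $\delta_c(t_0)=0$ for all $c$. The collision is {\em simple} if $\delta_c'(t_0)\neq0$ for some $c$.}
\end{Def}
These notions depend only on the trajectory. For real $c$, the polynomial $\delta_c$ is nonnegative on $\RR$. Hence collisions are symmetric under complex conjugation, and a simple collision is never real.

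\begin{Pro}\label{simple} For each $\eps$, and each $\alpha$ outside a proper real algebraic set depending on $\eps$, all collisions of all pencils $D_\alpha+tE$ with $E\in\EE(\alpha,\eps)$ are simple.
\end{Pro}
\pf By a unitary similarity we may fix $E=D_\eps=X_1+iY_1$ and let $A=UD_\alpha U^*$ vary. Consider the semialgebraic set of $(\alpha,U,t_0)$ for which $A+tE$ is a normal pencil with a non-simple collision at $t_0$. Suppose that its projection to $\alpha$ has dimension $2n$.

By (A2), we can choose $A=X_0(s)+iY_0(s)$ and $t_0(s)$ as real analytic functions of $s=(\re\alpha,\im\alpha)$ on an open set. Extend $X_0,Y_0,t_0$ holomorphically to a ball $\Omega\subset\CC^{2n}$. Analytic identities persist. So the matrices
\[ X=X_0(s)+tX_1,\qquad Y=Y_0(s)+tY_1 \]
commute on $\Omega\times\CC$, and $\delta_c=\partial_t\delta_c=0$ on the hypersurface $\DD=\{t=t_0(s)\}$ for all $c$.

Let $\varpi=\tr(dY\wedge dX)$. On each slice $t=\mbox{const}$, it equals $\tr(dY_0\wedge dX_0)$. By Lemma \ref{inv}, this is the standard form in the coordinates $s$. Thus
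\be\label{nondeg} \mbox{$\varpi$ is nondegenerate on every slice $t=\mbox{const}$.} \ee

Each tangent space of $\DD$ meets the slice in codimension at most one. So $\varpi$ has rank at least $2n-2$ on $\DD$. On a suitable open part of $\DD$, the number $k$ of distinct joint eigenvalues and their multiplicities are constant, and $X,Y$ can be triangularized holomorphically. For the latter, pass to an open set where a joint eigenspace has constant dimension, choose a holomorphic vector in it, and use induction. By (\ref{form}), the rank of $\varpi$ on this part is at most $2k$. Since $k<n$, we conclude that $k=n-1$.

Near a point of this part of $\DD$, the Riesz projections of a suitable combination $c_1X+c_2Y$ block diagonalize $X$ and $Y$ holomorphically in $(s,t)$. There are $n-2$ scalar blocks $x_j,y_j$ and one pair of $2\times2$ blocks
\[ x_0I+X',\qquad y_0I+Y',\qquad \tr X'=\tr Y'=0. \]
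By (\ref{nondeg}) and Lemma \ref{inv}, $X'$ and $Y'$ are not both identically zero. Divide them by the highest power of $w=t-t_0(s)$ that divides all their entries. One of the quotients, say that of $X'$, does not vanish identically on $\DD$. Move the base point along $\DD$ to where this quotient is nonzero. Commuting traceless $2\times2$ matrices are proportional, so $Y'=\kappa X'$ with $\kappa$ holomorphic.

Put $g=\tr(X'^2)$. Then $\tr(Y'dX')=\frac12\kappa\,dg$, and Lemma \ref{inv} gives
\[ \varpi=\sum_{j=1}^{n-2}dy_j\wedge dx_j+2\,dy_0\wedge dx_0+\tfrac12\,d\kappa\wedge dg. \]
By (\ref{nondeg}), $dg\neq0$ at the base point. Since $g$ vanishes on $\DD$, it is $w$ times a nonvanishing function. The two eigenvalues of the $2\times 2$ block of $c_1X+c_2Y$ differ by $(c_1+\kappa c_2)\sqrt{2g}$. For generic $c$, therefore, $\delta_c$ is also $w$ times a nonvanishing function. This contradicts $\partial_t\delta_c=0$ on $\DD$. \eop

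\subsection{The Riemann surface of a trajectory}
Until the end of Section \ref{s:tori}, we assume that the $\alpha_j$ are distinct, and we fix a trajectory $\chi$ whose collisions are all simple. Let $\nu$ be the number of its collisions in $\HH$, and put
\[ \TT=\{E\in\EE(\alpha,\eps)\mid D_\alpha+tE\mbox{ has trajectory }\chi\}. \]
The points $(t,x_j(t),y_j(t))$ form a curve in $\CC^3$ that depends only on $\chi$.

\begin{Le}\label{surf} This curve is smooth. Its smooth compactification $\Cu$, which may be disconnected, is an $n$-sheeted covering $t:\Cu\to\CC\cup\{\infty\}$. It has one simple branch point over each collision and no other branch points. Moreover:
\begin{itemize}
\item[{\rm (a)}] For each $E\in\TT$, the joint eigenvectors form a holomorphic line bundle on $\Cu$. Its $n$ fibres over a point of $\widehat\RR$ are mutually orthogonal.
\item[{\rm (b)}] Let $v,\tilde v$ be nowhere vanishing holomorphic eigenvector fields for $E,\tilde E\in\TT$ on the preimage of an open set $O$. Then there is a holomorphic invertible matrix function $G$ on $O$ with $G(t(p))v(p)=\tilde v(p)$.
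\end{itemize}
\end{Le}
\pf At finite points other than collisions, all statements are clear. Near $t=\infty$, put $\tau=1/t$ and apply Rellich's theorem \cite[Section II.6]{Kat} to $c_1(\tau X_0+X_1)+c_2(\tau Y_0+Y_1)$, with $c$ real and $\delta_c\not\equiv0$. It gives a holomorphic basis of eigenvectors near $\tau=0$ that is orthonormal for real $\tau$. The eigenvalues are simple for small $\tau\neq0$, so these are joint eigenvectors. This settles the point $\infty$.

At a collision $t_0$, choose $c$ with $\delta'_c(t_0)\neq0$. Then $c_1X(t_0)+c_2Y(t_0)$ has one double eigenvalue, and the others are simple. Let $Z(t)$ be the traceless part of the corresponding $2\times2$ block. Its determinant has a simple zero at $t_0$, so $Z(t_0)\neq0$. Using a cyclic vector, we find a holomorphic basis in which
\[ Z(t)=\left[\begin{array}{cc}0&1\\ r(t)&0\end{array}\right],\qquad r(t_0)=0,\quad r'(t_0)\neq0. \]
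The blocks of $X$ and $Y$ are combinations of $I$ and $Z$ with holomorphic coefficients. Hence the curve is smooth, with local parameter $\zeta=\sqrt{t-t_0}$, and $(1,\sqrt r)^T$ is a holomorphic eigenvector.

It follows that a nowhere vanishing eigenvector field has the form $v=v_0(t)+\zeta v_1(t)$, where $v_0(t),v_1(t)$ is a holomorphic basis of the block. The same holds for $\tilde v$. On this block, $G$ is the map that sends $v_0,v_1$ to $\tilde v_0,\tilde v_1$. This proves (b) near $t_0$. \eop

Let $\Cu_+$ be the part of $\Cu$ over $\ol\HH$, and let $o_1,\dots,o_n$ be the points over $t=0$. Every component of the bordered surface $\Cu_+$ contains some $o_j$. By the Riemann--Hurwitz formula, $\Cu_+$ has Euler characteristic $n-\nu$. Therefore
\be\label{hom} \Gamma=H_1(\Cu_+,\{o_1,\dots,o_n\};\ZZ)\cong\ZZ^\nu. \ee

A small neighbourhood of $\Cu_+$ has no compact components. On it, every holomorphic line bundle is trivial, and there are holomorphic one-forms with arbitrarily prescribed periods \cite[Sections 28 and 30]{For}. Furthermore, $(x+iy)/(t+i)$ is holomorphic near $\Cu_+$ and separates the $o_j$. So holomorphic functions near $\Cu_+$ can take any prescribed values at the $o_j$.

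\subsection{Tori of perturbations}\label{s:tori}
We now generate all of $\TT$ from one member $E$. Choose a nowhere vanishing holomorphic eigenvector field $v$ for $E$ near $\Cu_+$. For $p\in\partial\Cu_+$, let $\Pi(p)$ be the orthogonal projection onto $v(p)$. Let $\VV$ be the space of real-valued real analytic functions on $\partial\Cu_+$, and for $\phi\in\VV$ define
\be H_\phi(t)=\sum_{t(p)=t}e^{2\phi(p)}\,\Pi(p),\qquad t\in\widehat\RR. \ee
This matrix is positive definite and commutes with $X(t)$ and $Y(t)$. At $t=0$ it is diagonal. Let $G_\phi$ be its factor from (F2), normalized by $G_\phi(0)=H_\phi(0)^{1/2}$.

The matrices $G_\phi XG_\phi^{-1}$ and $G_\phi YG_\phi^{-1}$ are holomorphic on $\HH\cup\RR$, Hermitian on $\RR$, and of growth $O(|t|)$. By Schwarz reflection and Liouville's theorem, they are Hermitian pencils. They commute, and at $t=0$ they equal $X_0$ and $Y_0$. Hence
\be\label{dress} G_\phi(t)(D_\alpha+tE)G_\phi(t)^{-1}=D_\alpha+tE_\phi,\qquad E_\phi=G_\phi(\infty)EG_\phi(\infty)^{-1}\in\TT. \ee

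\begin{Pro}\label{torus} Every member of $\TT$ has the form $E_\phi$, and $\TT$ is homeomorphic to a torus of dimension $\nu$.
\end{Pro}
\pf Let $\tilde E\in\TT$, with nowhere vanishing eigenvector field $\tilde v$ near $\Cu_+$. The vectors $v(o_j)$ and $\tilde v(o_j)$ are proportional, both being eigenvectors of $D_\alpha$ for the same eigenvalue. After multiplying $\tilde v$ by the exponential of a holomorphic function, they are equal. The matrix $G$ of Lemma \ref{surf}(b) then intertwines the two pencils and has $G(0)=I$. By Lemma \ref{surf}(a), $G^*G=H_\phi$ on $\widehat\RR$, where $e^\phi=\|\tilde v\|/\|v\|$. So $G=G_\phi$ and $\tilde E=E_\phi$.

Next, $E_\phi=E_\psi$ if and only if $F=G_\psi^{-1}G_\phi$ commutes with $X$ and $Y$. In that case $Fv=hv$, where $h$ is holomorphic and zero-free near $\Cu_+$. Taking norms in $G_\phi v=hG_\psi v$, and using the normalization at $t=0$, we get
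\be\label{hh} |h|=e^{\phi-\psi}\ \mbox{ on }\partial\Cu_+,\qquad h(o_j)>0\ \mbox{ for all }j. \ee
Conversely, suppose that a zero-free holomorphic $h$ satisfies (\ref{hh}). Define $F$ by $Fv=hv$, using Lemma \ref{surf}(b). Then $G_\psi F$ is the normalized factor of $H_\phi$, and so $E_\phi=E_\psi$.

Let $\hat\phi$ be the harmonic extension of $\phi$ to $\Cu_+$. It extends across the boundary, since $\phi$ is analytic. Integrating the conjugate differential $*d\hat\phi$ over relative cycles defines a linear map
\[ \per:\VV\to{\rm Hom}(\Gamma,\RR)\cong\RR^\nu. \]
A function $h$ as in (\ref{hh}) must have $\log|h|=\hat\phi-\hat\psi$. It exists exactly when $\per(\phi-\psi)\in2\pi\ZZ^\nu$.

The map $\per$ is onto. Indeed, given $\rho\in{\rm Hom}(\Gamma,\RR)$, choose a holomorphic one-form $\theta$ with periods $i\rho$ on closed cycles. By adding the differential of a holomorphic function, we arrange the same on paths between the $o_j$. Then $\re\theta=d\hat\phi$ for some $\phi\in\VV$, and $*d\hat\phi=\im\theta$. So $\per\phi=\rho$.

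Choose a subspace $\VV_0\subset\VV$ that $\per$ maps isomorphically onto $\RR^\nu$. We have shown that $\phi\mapsto E_\phi$ induces a bijection $\RR^\nu/2\pi\ZZ^\nu\to\TT$. To see that it is continuous, let $\phi_k\to\phi$ in $\VV_0$. By the maximum principle, the $G_{\phi_k}$ and their inverses are uniformly bounded on $\ol\HH$. The identity
\[ G_{\phi_k}(t)=\big(G_{\phi_k}(\bar t)^*\big)^{-1}H_{\phi_k}(t) \]
extends the $G_{\phi_k}$, with a uniform bound, to a fixed neighbourhood of $\ol\HH$. Montel's theorem and the uniqueness in (F2) give $G_{\phi_k}(\infty)\to G_\phi(\infty)$. A continuous bijection from a compact space onto a subset of a matrix space is a homeomorphism. \eop

\subsection{The solution for generic spectra}
Call $(\alpha,\eps)$ {\em generic} if $\det V(\alpha)\neq0$, the members of $\EE(\alpha,\eps)$ give finitely many trajectories, and all collisions of these trajectories are simple. The results so far combine into our main theorem.

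\begin{Th}\label{main} Let $n\geq2$. For every $\eps\in\CC^n$, the pair $(\alpha,\eps)$ is generic for all $\alpha$ outside a proper real algebraic subset of $\CC^n$. For every generic pair, the following holds.
\begin{itemize}
\item[{\rm (a)}] The set $\EE(\alpha,\eps)$ is a disjoint union of at most $\exp(Cn^{3/2}\log n)$ tori. Two perturbations lie in the same torus if and only if they give the same trajectory. In particular, $\Sigma(\alpha,\eps)$ has at most $\exp(Cn^{3/2}\log n)$ elements.
\item[{\rm (b)}] The dimension of each torus is the number of collisions of its trajectory in $\HH$. It is at most $\beta(n)$.
\item[{\rm (c)}] For $E\in\EE(\alpha,\eps)$ and real $t$, all eigenvalues of $D_\alpha+tE$ are simple.
\end{itemize}
\end{Th}
\pf The first statement follows from Corollary \ref{fin} and Proposition \ref{simple}. The condition $\det V(\alpha)\neq0$ makes the $\alpha_j$ distinct. So Theorem \ref{count} and Proposition \ref{torus} give (a) and the first part of (b). By (\ref{trace}),
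\[ \det\big[\tr\,(p_kp_l)(X(t),Y(t))\big]=\big(\det[p_k(x_j(t),y_j(t))]\big)^2\qquad(t\in\CC). \]
This polynomial has degree at most $2\beta(n)$, is nonzero at $t=0$, and vanishes at all $2\nu$ collisions. Hence $\nu\leq\beta(n)$. Statement (c) holds because simple collisions are not real. \eop

\section{Spectra with many normality preserving perturbations}\label{s:many}
We now show that the order $n^{3/2}$ in Theorem \ref{main} is the right one. We start from a diagonal pencil whose $n$ eigenvalue lines have about $n^{3/2}$ triple intersections. After a small change of $\eps$, each intersection can be resolved in two ways, independently of the others.

\subsection{Perturbations as critical points}
For unitary $U$, put $E=UD_\eps U^*$ and
\be f(U)=\im\tr(D_\alpha^*E)=\tr(X_0Y_1-Y_0X_1)=\sum_{j,k}w_{jk}|U_{jk}|^2,\qquad w_{jk}=\im(\ol\alpha_j\eps_k). \ee
If $U$ is varied in the direction $KU$ with $K$ skew-Hermitian, the derivative of $f$ is
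\[ -\tr\big(K([X_0,Y_1]+[X_1,Y_0])\big). \]
So $E\in\EE(\alpha,\eps)$ if and only if $U$ is a critical point of $f$.

The function $f$ does not change when $U$ is multiplied on the right by a diagonal unitary matrix. Near $I$, we may therefore use $U=e^K$, with $K$ skew-Hermitian and of zero diagonal. For $j\neq k$ we have
\[ |U_{jk}|^2=|K_{jk}|^2-\sum_m\re(K_{jm}K_{mk}K_{kj})+O(\|K\|^4), \]
and the row sums of the $|U_{jk}|^2$ are one. This yields
\be\label{taylor} f(e^K)=f(I)-\sum_{j<k}\rho_{jk}|K_{jk}|^2+\sum_{j<k<m}\kappa_{jkm}\re(K_{jk}K_{km}K_{mj})+O(\|K\|^4), \ee
where
\[ \rho_{jk}=\im\big(\ol{(\alpha_j-\alpha_k)}(\eps_j-\eps_k)\big),\qquad \kappa_{jkm}=w_{jk}+w_{km}+w_{mj}-w_{kj}-w_{mk}-w_{jm}. \]
These coefficients do not change if a constant is added to all $\alpha_j$ or to all $\eps_j$.

\subsection{An arrangement of lines}
Let $q\geq3$ and $n=\binom q2$, and choose algebraically independent positive numbers $u_1,\dots,u_q$. We index rows and columns by the two-element subsets $j=\{a,b\}$ of $\{1,\dots,q\}$, in some fixed order, and define
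\be\label{data} \eps^0_j=iu_a+u_b(u_a+i),\qquad \alpha^0_j=-iu_a^2-u_b(u_a+u_b)(u_a+i). \ee
Both expressions are symmetric in $a,b$. The real and imaginary parts of $\alpha_j^0+t\eps_j^0$ are the third and second elementary symmetric functions of
\be\label{roots} u_a,\quad u_b,\quad t-u_a-u_b. \ee
Thus, for each three-element set $J=\{a,b,c\}$, the three lines $\alpha_j^0+t\eps_j^0$ with $j\subset J$ meet at
\[ t_J=u_a+u_b+u_c. \]
No other line passes through their common point at $t_J$, because that point and $t_J$ determine the three numbers (\ref{roots}). This is the arrangement cut out by $q$ planes in general position, familiar from the joints problem \cite{GuKa}.

Let $\rho^0$ and $\kappa^0$ be the coefficients in (\ref{taylor}) for these data. For $j=\{a,b\}$ and $k=\{c,d\}$, direct expansion gives
\[ \rho^0_{jk}=-(u_a-u_c)(u_a-u_d)(u_b-u_c)(u_b-u_d). \]
Call distinct $j,k$ {\em adjacent} if they share an element. Then $\rho^0_{jk}=0$ exactly for adjacent $j,k$. For these, with $J=j\cup k$,
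\be\label{adj} \alpha^0_j-\alpha^0_k=-t_J(\eps^0_j-\eps^0_k),\qquad d_{jk}=|\alpha^0_j-\alpha^0_k|>0. \ee

Three mutually adjacent indices either share an element $a$ or are the three two-element subsets of some $J$. In the first case, (\ref{data}) shows that, after subtraction of constants, the $\alpha^0_j$ and $\eps^0_j$ involved are real multiples of $u_a+i$. So $\kappa^0_{jkm}=0$.

In the second case, the sides of the triangle with vertices $\eps^0_j$, $j\subset J$, are $(u_b-u_c)(u_a+i)$ and its cyclic permutations. Its area is therefore $\frac12W_J$, where
\[ W_J=|(u_a-u_b)(u_b-u_c)(u_c-u_a)|\neq0. \]
By (\ref{adj}), we may replace $\alpha_j^0$ by $-t_J\eps_j^0$ in $\kappa^0_{jkm}$. With $Q_J=\prod_{a\in J}(1+u_a^2)$, we obtain
\be\label{kap} |\kappa^0_{jkm}|=2t_JW_J,\qquad d_{jk}d_{km}d_{mj}=t_J^3W_J\sqrt{Q_J}. \ee

\subsection{The perturbed spectra}
For small $\eta>0$, let $O_\eta$ be the open ball of radius $\eta^2$ around $(\alpha^0,\eps^0+i\eta\alpha^0)$ in $\CC^n\times\CC^n$.

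\begin{Th}\label{many} Let $q\geq3$ and $n=\binom q2$, and let $\eta>0$ be sufficiently small.
\begin{itemize}
\item[{\rm (a)}] For every $(\alpha,\eps)\in O_\eta$, the set $\Sigma(\alpha,\eps)$ has at least $2^{\binom q3}$ elements.
\item[{\rm (b)}] For every generic $(\alpha,\eps)\in O_\eta$, one of the tori in $\EE(\alpha,\eps)$ has dimension $\beta(n)=2\binom q3$.
\end{itemize}
\end{Th}
{\bf Proof of (a). }All estimates below are uniform on $O_\eta$. For adjacent $j,k$ we have $\rho_{jk}=\eta d_{jk}^2+O(\eta^2)$. The other coefficients in (\ref{taylor}) are within $O(\eta)$ of their values $\rho^0$ and $\kappa^0$. Substitute
\[ K_{jk}=\eta\,z_{jk}/d_{jk}\quad\mbox{for adjacent $j,k$},\qquad K_{jk}=\eta^{3/2}z_{jk}\quad\mbox{otherwise}. \]
Each adjacent pair $j,k$ lies in exactly one $J$. So, as $\eta\to0$, the function $\eta^{-3}(f(e^K)-f(I))$ converges, in $C^2$ on bounded sets, to
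\be F=-\sum_{j<k\ \rm not\ adjacent}\rho^0_{jk}|z_{jk}|^2+\sum_JF_J. \ee
Here the $F_J$ depend on disjoint triples of variables. Call those of $F_J$ simply $z_1,z_2,z_3$. After a change of sign of $z_1$ if necessary, (\ref{kap}) gives
\[ F_J=-|z_1|^2-|z_2|^2-|z_3|^2+\frac2{r_J}\re(z_1z_2z_3),\qquad r_J=t_J^2\sqrt{Q_J}. \]

The origin is a nondegenerate critical point of $F_J$. There is also the critical two-torus
\[ |z_1|=|z_2|=|z_3|=r_J,\qquad z_1z_2z_3>0. \]
In the transversal coordinates $|z_1|,|z_2|,|z_3|,\arg(z_1z_2z_3)$, the Hessian on this torus has eigenvalues $2,-4,-4,-2r_J^2$, and so it is nondegenerate.

For any collection $S$ of three-element sets, take this torus for $J\in S$ and set all other variables to zero. This gives a compact critical manifold $Z_S$ of $F$, which is nondegenerate in the transversal directions. Every function sufficiently $C^2$-close to $F$ has a critical point close to $Z_S$. Indeed, by the implicit function theorem, the points where its derivative along the fibres of a tubular neighbourhood vanishes form a compact $C^1$ section near $Z_S$. A maximum on this section is a critical point.

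We thus obtain $E_S=e^KD_\eps e^{-K}\in\EE(\alpha,\eps)$, for which $z$ is at distance $o(1)$ from $Z_S$. Let $\gamma$ be the list of eigenvalues of the normal matrix $D_\alpha+E_S$. Its squared Frobenius norm is
\[ \sum_j|\gamma_j|^2=\sum_j|\alpha_j+\eps_j|^2-2\sum_{j<k}\re\big(\ol{(\alpha_j-\alpha_k)}(\eps_j-\eps_k)\big)|K_{jk}|^2+O(\eta^3). \]
By (\ref{adj}), this becomes
\be\label{frob} \sum_j|\gamma_j|^2=\sum_j|\alpha_j+\eps_j|^2+6\eta^2\sum_{J\in S}t_J^3Q_J+o(\eta^2). \ee
As a polynomial in $u_1,\dots,u_q$, the term $t_J^3Q_J$ contains the monomial $\prod_{a\in J}u_a$, and no other such term does. By algebraic independence, the sums over $S$ in (\ref{frob}) are pairwise distinct. For small $\eta$, the $2^{\binom q3}$ collections $S$ therefore give different spectra. \eop

\noindent{\bf Proof of (b). }Let $S$ contain all $J$, and put $E=E_S$. By Theorem \ref{main}(b), it suffices to find four collisions near each of the distinct real numbers $t_J$. Arguing by contradiction along a sequence $\eta\to0$, we may assume that $K/\eta$ converges to a matrix $\widehat K$. Then $\widehat K_{jk}\neq0$ for adjacent $j,k$.

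Fix $J$ and put $t=t_J+\eta\tau$. Uniformly for bounded $\tau\in\CC$,
\[ D_\alpha+tE=D_{\alpha^0}+t_JD_{\eps^0}+\eta(\tau D_{\eps^0}+B)+o(\eta),\qquad B=t_J\big(iD_{\alpha^0}+[\widehat K,D_{\eps^0}]\big). \]
The diagonal matrix $D_{\alpha^0}+t_JD_{\eps^0}$ has an eigenvalue $\lambda_J$ at exactly the three positions $j\subset J$. Let $B_J(\tau)$ be the corresponding $3\times3$ principal submatrix of $\tau D_{\eps^0}+B$. By first order perturbation theory, the three eigenvalues of $D_\alpha+tE$ near $\lambda_J$ are $\lambda_J+\eta\lambda+o(\eta)$ with $\lambda\in\sigma(B_J(\tau))$.

For large $\tau$, the eigenvalues of $B_J(\tau)$ are
\[ \tau\eps^0_j+B_{jj}+\frac{t_J^2}{\tau}\sum_{k\subset J,\,k\neq j}|\widehat K_{jk}|^2(\eps_j^0-\eps_k^0)+O(\tau^{-2}),\qquad j\subset J. \]
The sum is nonzero, because the triangle of the $\eps^0_j$ is not degenerate. So no eigenvalue is a polynomial in $\tau$, and the cubic $\det(zI-B_J(\tau))$ is irreducible. For large $R$, the three eigenvalues are thus permuted transitively by finitely many loops in $|\tau|<R$, and they are single-valued on $|\tau|=R$. The eigenvalues are distinct along all these loops, so both properties persist for small $\eta$.

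Consequently, the three corresponding sheets of $\Cu$ over the disc $|t-t_J|\leq R\eta$ form a connected surface with three boundary circles. Its Euler characteristic is at most $-1$. By the Riemann--Hurwitz formula, it has at least four branch points, and by Lemma \ref{surf} these lie over four different collisions. \eop

\begin{Co} The bounds (\ref{Nn}) hold. In particular, $\log N(n)=n^{3/2+o(1)}$.
\end{Co}
\pf Every nonempty open set contains a generic pair, so Theorem \ref{main} gives the upper bound. For $n\geq3$, take the largest $q$ with $\binom q2\leq n$, and append arbitrary diagonal blocks to the matrices of Theorem \ref{many}. The sums in (\ref{frob}) remain distinct. Hence $N(n)\geq2^{\binom q3}$, and $\binom q3=\frac{\sqrt2}3n^{3/2}-O(n)$. \eop

\section{Illustrations}\label{s:ill}
We end with examples that show the range of behaviour allowed by the theorems.

\subsection{Illustrations belonging to Section \ref{s:eig}}

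\subsubsection{Exceptional spectra}
Let $E$ be $\theta$ times a Hermitian matrix of rank one, with $|\theta|=1$. By \cite{ReBr}, if $p$ distinct eigenvalues of $A$ lie on a line of direction $\theta$, they can be moved along that line, subject to interlacing and the trace identity. So $\Sigma(\alpha,\eps)$ is infinite when $p\geq2$, and genericity cannot be dropped from Theorem \ref{main}. The alignment costs $\alpha$ exactly $p-1$ real parameters, while $\gamma$ gains $p-1$. For every $p$, the total is the bound $2n$ of Theorem \ref{iso}.

\subsubsection{Spectra with commuting perturbations only}
Suppose that, for all $j,k$,
\[ |\im(\alpha_j-\alpha_k)|\leq\tfrac12|\re(\alpha_j-\alpha_k)|,\qquad |\re(\eps_j-\eps_k)|\leq\tfrac12|\im(\eps_j-\eps_k)|. \]
Let $E\in\EE(\alpha,\eps)$. Comparing entries, first in an eigenbasis of $D_\alpha$ and then in one of $E$, we get in the Frobenius norm
\[ \|[X_0,Y_1]\|=\|[Y_0,X_1]\|\leq\tfrac12\|[X_0,X_1]\|\leq\tfrac14\|[X_0,Y_1]\|. \]
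These commutators therefore vanish, and so does $[Y_0,Y_1]$. Hence $E$ commutes with $D_\alpha$. On an open set of data there are thus exactly $n!$ possible spectra.

By contrast, Theorem \ref{many} with $q=25$ gives an open set of data of size $n=300$ with more than $10^{692}$ possible spectra, whereas $300!<10^{615}$.

\subsection{An illustration belonging to Sections \ref{s:per} and \ref{s:many}}
Our last example is a noncommuting pair of size three, the size of the building blocks in Section \ref{s:many}. Let $\xi=e^{2\pi i/3}$, and let $P$ be the Householder reflection that reverses $(1,1,1)^T$. Take
\[ A=\left[\begin{array}{ccc}1&0&0\\0&\xi&0\\0&0&\xi^2\end{array}\right],\qquad
E=iPAP=\frac i3\left[\begin{array}{ccc}-1&2\xi^2&2\xi\\2\xi^2&-\xi&2\\2\xi&2&-\xi^2\end{array}\right]. \]
The trajectory is
\[ \chi(t,z)=z^3-(1-it)^2(1+it). \]
For real $t$, all eigenvalues have modulus $\sqrt{1+t^2}$, and the squared Frobenius norm of $A+tE$ is $3(1+t^2)$. Equality in Schur's inequality shows that $A+tE$ is normal. With $t=\tan\vartheta$, the eigenvalues are $\xi^ke^{-i\vartheta/3}/\cos\vartheta$ for $k=0,1,2$. None of them moves along a line. Conjugating $E$ by diagonal unitary matrices gives a two-torus of perturbations with this trajectory.

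This $E$ is not a sum of commuting normality preserving perturbations $\theta_kH_k$ with $|\theta_k|=1$ and $H_k$ Hermitian, which is the class constructed in \cite{ReBr}. Indeed, each $H_k$ would commute with the skew-Hermitian part of $\ol\theta_kA$. That matrix has a simple eigenvalue, because $1,\xi,\xi^2$ are not collinear. So some coordinate vector would be an eigenvector of $H_k$. But $H_k$ would also commute with $E$, whose eigenvalues are simple and whose eigenvectors, the columns of $P$, have no zero entries. This forces each $H_k$, and hence $E$, to be a multiple of the identity, which is false.

\begin{thebibliography}{99}
\bibitem{Bea} A. Beauville, Vector bundles on Fano threefolds and K3 surfaces, arXiv:1906.03594.
\bibitem{Bha} R. Bhatia, {\em Matrix Analysis}, Springer, 1997.
\bibitem{Bie} R. Bielawski, Hyperk\"ahler manifolds of curves in twistor spaces, {\em SIGMA} 10 (2014), 033.
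\bibitem{BiPe} R. Bielawski and C. Peternell, Hilbert schemes, commuting matrices, and hyperk\"ahler geometry, arXiv:1903.01836.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.
\bibitem{ClGo} K. Clancey and I. Gohberg, {\em Factorization of Matrix Functions and Singular Integral Operators}, Birkh\"auser, 1981.
\bibitem{ElHi} G. Ellingsrud and A. Hirschowitz, Sur le fibr\'e normal des courbes gauches, {\em C. R. Acad. Sci. Paris S\'er. I} 299 (1984), 245--248.
\bibitem{For} O. Forster, {\em Lectures on Riemann Surfaces}, Springer, 1981.
\bibitem{Ful} W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, {\em Bull. Amer. Math. Soc.} 37 (2000), 209--249.
\bibitem{GKVW} A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H. J. Woerdeman, Stable and real-zero polynomials in two variables, {\em Multidimens. Syst. Signal Process.} 27 (2016), 1--26.
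\bibitem{GuKa} L. Guth and N. H. Katz, Algebraic methods in discrete analogs of the Kakeya problem, {\em Adv. Math.} 225 (2010), 2828--2839.
\bibitem{Han} C. Hanselka, Characteristic polynomials of symmetric matrices over the univariate polynomial ring, {\em J. Algebra} 487 (2017), 340--356.
\bibitem{Kat} T. Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KuSh} M. Kummer and E. Shamovich, Real fibered morphisms and Ulrich sheaves, arXiv:1507.06760.
\bibitem{Lar} E. Larson, The generality of a section of a curve, arXiv:1605.06185.
\bibitem{Mil} J. Milnor, On the Betti numbers of real varieties, {\em Proc. Amer. Math. Soc.} 15 (1964), 275--280.
\bibitem{OwYu} H. K. Owusu and E. A. Yuzbashyan, Classification of parameter-dependent quantum integrable models, their parameterization, exact solution, and other properties, arXiv:1106.1831.
\bibitem{Per} D. Perrin, Courbes passant par $m$ points g\'en\'eraux de $\mathbb{P}^3$, {\em M\'em. Soc. Math. France} 28--29 (1987).
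\bibitem{ReBr} R. Reis da Silva and J. H. Brandts, Normalitity preserving perturbations and augmentations and their effect on the eigenvalues, arXiv:1103.0415.
\bibitem{RoRo} M. Rosenblum and J. Rovnyak, {\em Hardy Classes and Operator Theory}, Oxford University Press, 1985.
\bibitem{ShVi} E. Shamovich and V. Vinnikov, Livsic-type determinantal representations and hyperbolicity, arXiv:1410.2826.
\bibitem{Vin} V. Vinnikov, Self-adjoint determinantal representations of real plane curves, {\em Math. Ann.} 296 (1993), 453--479.
\bibitem{Wie} H. Wielandt, On eigenvalues of sums of normal matrices, {\em Pacific J. Math.} 5 (1955), 633--638.
\end{thebibliography}

\end{document}
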